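# Minimax Regret for Online Concave Utility Reinforcement Learning with Observed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In online concave utility reinforcement learning (CURL), a learner pays in each episode a convex function of the state-action distributions of its policy. We study the model of Moreno et al. (2024a), where the dynamics are known up to the law of an observed noise. With $S$ states, $A$ actions, $T$ episodes of length $N$, $M$ observed agents and $\ell$-Lipschitz losses, we show that the minimax regret is

$$\ell N\sqrt{T\Big(\min\{\log (SA),\,N\log A\}+\frac{S+N\log A}{M}\Big)},$$

up to a factor $\log N$ and an additive term logarithmic in $T$. The number of states and the horizon thus enter the estimation cost as a sum. Our algorithm plans in one empirical model and reproduces the plan in a second, independent one. Its analysis rests on a bound, proved by chaining over time scales, on the distance between the empirical and true sets of state-action distributions. The lower bound also shows that the logarithmic dependence on $S$ stated for Greedy MD-CURL cannot hold for all Lipschitz convex losses. For smooth losses, we give a closed-form algorithm whose leading term $\ell N^{3/2}\sqrt{2T\log A}$ does not involve $S$.

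## 1 Introduction

We study the online CURL problem. A learner selects policies $\pi^1,\dots,\pi^T$ in an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $N$ and kernel $p$. Its regret is

$$R_T:=\sum_{t=1}^T F^t(\mu^{\pi^t,p})-\min_\pi\sum_{t=1}^T F^t(\mu^{\pi,p}),\qquad F^t(\mu):=\sum_{n=1}^N f^t_n(\mu_n). \tag{1}$$

Here $\mu_n^{\pi,p}$ is the law of the state-action pair at step $n$, and each $f_n^t$ is convex and $\ell$-Lipschitz for $\|\cdot\|_1$. Linear objectives give adversarial **reinforcement learning**. Nonlinear ones arise in **imitation learning** and **mean field control**.

Moreno et al. (2024a) introduced this problem for dynamics of the form

$$x_n=g_n(x_{n-1},a_{n-1},\varepsilon_n),\qquad \varepsilon_n\sim h_n, \tag{2}$$

where $g_n$ is known, $h_n$ is unknown, and the noises of $M$ agents are observed in each episode. Their main theorem states that Greedy MD-CURL has regret $\tilde O(\ell N^2\sqrt T)$, with $S$ appearing only inside a logarithm. They give no lower bound. Throughout, we write

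$$\mathcal C:=\min\{\log(SA),\,N\log A\}.$$

**Contribution 1:** We give an algorithm, Plan-and-Match, whose expected regret against any sequence of objectives fixed in advance is at most a constant times

$$\ell N\sqrt{T\Big(\mathcal C+\frac{S\log^2(2N)+N\log A}{M}\Big)}+\frac{\ell N^3S\log(2A)\log T}{M}.$$

This is Theorem 4.5, which also holds with high probability. The leading term has no factor $\log T$, and its horizon dependence is $N$ or $N^{3/2}$ in place of $N^2$.

**Contribution 2:** We prove a lower bound, valid for all $M$ and $T$, that matches the leading term up to the factor $\log(2N)$ (Theorem 5.1). It implies that the bound stated by Moreno et al. (2024a) is false when $S$ is large (Corollary 5.2). Their argument can be repaired with the usual $L_1$ deviation inequality, and then gives $\tilde O(\ell N^2\sqrt{T(1+S/M)})$. For $M=1$ and $S\ge N$, our leading term is smaller than this by a factor $N$, up to logarithms.

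**Contribution 3:** The term $\sqrt{ST}$ is caused by nonsmoothness. For smooth objectives, a closed-form variant of Greedy MD-CURL has expected regret $\ell N^{3/2}\sqrt{2T\log A}$ plus a term logarithmic in $T$, which vanishes for linear objectives (Theorem 6.1).

| Result ($M=1$, logarithms omitted) | Leading term |
|---|---|
| Moreno et al. (2025), no knowledge of $g_n$ | $\ell N^3S^{3/2}\sqrt{AT}$ |
| Moreno et al. (2024a), as stated (refuted here) | $\ell N^2\sqrt T$ |
| Moreno et al. (2024a), repaired | $\ell N^2\sqrt{ST}$ |
| **Upper and lower bounds, Lipschitz objectives** | $\ell N\sqrt{(S+N)T}$ |
| **Upper and lower bounds, smooth objectives** | $\ell N^{3/2}\sqrt T$ |

## 2 Related Work

Offline CURL was studied by Hazan et al. (2019). After Greedy MD-CURL, Moreno et al. (2024b) treated model (2) with changing noise laws and an oblivious adversary, and Moreno et al. (2025) removed the knowledge of $g_n$. Neither determines the dependence on $N$, $S$ and $M$. Recent minimax results for unknown kernels (Li and Tsuchiya, 2026) concern linear losses.

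When the kernel is known, the term $\ell N\sqrt{\mathcal CT}$ is already understood. Zimin and Neu (2013) obtain the bound with $\log(SA)$. Schlisselberg et al. (2026) obtain the bound with $N\log A$, and a lower bound with the minimum of the two. Our contribution concerns the cost of learning the noise.

Model (2) is also called an exogenous MDP. Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) study such models with a fixed linear reward, with bounds in terms of the size or dimension of the noise space. Our noise space is arbitrary, and our objectives are nonlinear and change over time.

Several of our tools are borrowed.

- Uniform evaluation of all policies is studied by Yin et al. (2021). Our version uses Hoeffding's (1963) representation of U-statistics.
- The matching step is a form of minimum-distance imitation (Rajaraman et al., 2020).
- Lemma B.1 plays the role of the total variance argument of Azar et al. (2013).
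- Chaining goes back to Dudley (1967), and Wang (2026) chains optimal value functions over nets of rewards in multi-objective learning. The new element here is a family of nets indexed by time scales, built by error-feedback quantization (as in Daubechies and DeVore, 2003).
- The lower bound uses a waiting state as in Domingues et al. (2021), the perturbations of Paninski (2008), and soft covering (Wyner, 1975). That some Lipschitz functionals need nearly $S$ samples to estimate is known from Valiant and Valiant (2011).

## 3 General Problem Formulation

Let $\mathcal X$ and $\mathcal A$ be the state and action spaces, with $|\mathcal X|=S$ and $|\mathcal A|=A\ge2$. The pair $(x_0,a_0)$ has a known law $\mu_0$. For $n\in[N]:=\{1,\dots,N\}$, the state $x_n$ follows (2) and $a_n\sim\pi_n(\cdot|x_n)$. Noises are independent across steps, agents and episodes, and independent of all other sources of randomness. The true kernel is $p_n(x'|x,a)=\mathbb P(g_n(x,a,\varepsilon_n)=x')$.

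For a kernel $q$ and a policy $\pi$, set $\mu_0^{\pi,q}=\mu_0$ and

$$\mu_n^{\pi,q}(x',a')=\sum_{x,a}\mu^{\pi,q}_{n-1}(x,a)\,q_n(x'|x,a)\,\pi_n(a'|x').$$

We denote the state marginal by $\rho_n^{\pi,q}$. The set $\mathcal M^q$ of all sequences $(\mu_n^{\pi,q})_{n\in[N]}$ is the polytope defined by the Bellman flow equations. Any $\mu\in\mathcal M^q$ is induced by the policy $\pi_n(a|x)\propto\mu_n(x,a)$.

We use the notation

$$\|\mu\|:=\sum_{n=1}^N\|\mu_n\|_1,\qquad q_nW(x,a):=\sum_{x'}q_n(x'|x,a)W(x'),\qquad D:=NS\log(2A).$$

Each $F^t$ is $\ell$-Lipschitz for $\|\cdot\|$. At every point it has a subgradient with entries in $[-\ell,\ell]$, as one sees by extending $f_n^t$ to $y\mapsto\min_\mu\{f_n^t(\mu)+\ell\|y-\mu\|_1\}$. Such subgradients, and all minimizers below, are selected by a fixed rule. The symbol $\lesssim$ hides universal constants only, and $\|X\|_{L^r}:=(\mathbb E|X|^r)^{1/r}$.

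**Online protocol.** In episode $t$, the learner sends $\pi^t$ to $M$ agents, observes their trajectories and noises, and then receives $F^t$. Unless stated otherwise, the sequence $(F^t)$ is arbitrary but fixed in advance, and $\pi^*$ denotes a minimizer in (1).

## 4 Online CURL with Lipschitz objectives

### 4.1 Learning the model

From $m$ independent noise sequences $\varepsilon^1,\dots,\varepsilon^m$, we form the empirical kernel

$$\hat p_n(\cdot|x,a):=\frac1m\sum_{j=1}^m\delta_{g_n(x,a,\varepsilon_n^j)}.$$

We need three results about it, in which $r\ge1$ is arbitrary. The first concerns the evaluation errors

$$\eta(\pi,q):=\|\mu^{\pi,q}-\mu^{\pi,p}\|,\qquad \bar\eta(q):=\sup_\pi\eta(\pi,q).$$

**Lemma 4.1.** *For every fixed policy $\pi$,*

$$\|\eta(\pi,\hat p)\|_{L^r}\le N\sqrt{\frac{2(S+r)}m},\qquad \|\bar\eta(\hat p)\|_{L^r}\le N\sqrt{\frac{2(D+r)}m}.$$

*Moreover, $\mathbb E\sup_\pi\|\mu_n^{\pi,\hat p}-\mu_n^{\pi,p}\|_1^2\le 2(D+1)/m$ for every $n$.*

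*Proof.* See Appendix A.2.

The uniform bound involves the product $NS$. It can be replaced by a sum if we ask only that each empirical sequence be close to the true sequence of *some* policy. Define

$$\omega(q):=\max_{\hat\mu\in\mathcal M^q}\ \min_{\mu\in\mathcal M^p}\|\hat\mu-\mu\|.$$

**Theorem 4.2.** *We have*

$$\|\omega(\hat p)\|_{L^r}\lesssim N\sqrt{\frac{S\log^2(2N)+N\log A+r}{m}}.$$

*Proof.* See Appendix B.

The idea is as follows. By duality, $\omega$ is governed by optimal value functions only. Up to an error of order $L$, every such function is generated by rewards in $\{0,L\}$ paid once every $L$ steps. It is therefore described by $SN/L$ bits. The fluctuations at this scale have variance of order $NL/m$, so each dyadic scale contributes $N\sqrt{S/m}$.

The third result says that policies which are close in the empirical model are close in the true one. Let $\xi(q)$ be the smallest nonnegative number such that

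$$\|\mu^{\pi,p}-\mu^{\pi',p}\|\le2\|\mu^{\pi,q}-\mu^{\pi',q}\|+\xi(q)\qquad\text{for all }\pi,\pi'. \tag{3}$$

**Lemma 4.3.** *We have $\|\xi(\hat p)\|_{L^r}\le16N^2(2D+r)/m$.*

*Proof.* See Appendix A.3.

### 4.2 Optimization problem

By Theorem 4.2, a plan computed in $\mathcal M^{\hat p}$ can nearly be realized in the true MDP, though possibly not by the policy that induces it under $\hat p$. The learner finds a suitable policy with a second, independent estimate $\hat q$.

Let $\pi^{\mathrm u}$ be the uniform policy. For planning, we use the regularizer

$$\Psi_{\hat p}(\mu):=\sum_{n=1}^N\mathrm{KL}(\mu_n\,\|\,\nu_n),\qquad \nu_n(x,a):=\frac12\mu_n^{\pi^{\mathrm u},\hat p}(x,a)+\frac1{2SA}.$$

> **Algorithm 1: Plan-and-Match**
>
> Play $\pi^{\mathrm u}$ in episodes 1 and 2. Then, for each epoch $i=1,2,\dots$:
>
> Build $\hat p$ from the noises of episodes $1,\dots,2^{i-1}$, and $\hat q$ from those of episodes $2^{i-1}+1,\dots,2^i$. Set $\tau=\ell^{-1}\sqrt{2\mathcal C/2^i}$.
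>
> For $t=2^i+1,\dots,2^{i+1}$:
>
> 1. **Plan:** compute $\mu^t=\arg\min_{\mu\in\mathcal M^{\hat p}}\big\{\tau\sum_{2^i<s<t}\langle z^s,\mu\rangle+\Psi_{\hat p}(\mu)\big\}$.
> 2. **Match:** play $\pi^t\in\arg\min_\pi\|\mu^{\pi,\hat q}-\mu^t\|$.
> 3. Observe the noises and $F^t$. Let $z^t$ be a subgradient of $F^t$ at $\mu^t$.

**Remark 4.4.** The subgradient is taken at the plan $\mu^t$, so the plans of an epoch do not depend on its kernel $\hat q$. Step 1 is an entropy-regularized convex program and step 2 is a linear program over $\mathcal M^{\hat q}$, each with $O(NSA)$ variables. Unlike the update of Greedy MD-CURL, they are not in closed form.

### 4.3 Regret analysis

Write $\hat p^t,\hat q^t$ for the kernels in use at episode $t\ge3$. They are independent, and each is built from $m_t\ge Mt/4$ noise sequences. An episode costs at most $2\ell N$, so

$$
\begin{aligned}
R_T\le4\ell N&+\sum_{t=3}^T\big[F^t(\mu^{\pi^t,p})-F^t(\mu^t)\big]+\sum_{t=3}^T\big[F^t(\mu^t)-F^t(\mu^{\pi^*,\hat p^t})\big]\\
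&+\sum_{t=3}^T\big[F^t(\mu^{\pi^*,\hat p^t})-F^t(\mu^{\pi^*,p})\big].
\end{aligned}
$$

We call the middle sum $R_T^{policy}$, and the total of the other two $R_T^{MDP}$. Bounding them gives our main result.

**Theorem 4.5.** *Let each $f_n^t$ be convex and $\ell$-Lipschitz for $\|\cdot\|_1$. Let $\delta\in(0,1)$ and $r=1+\log(1/\delta)$.*

*(i) With probability at least $1-\delta$, Plan-and-Match satisfies*

$$R_T\lesssim\ell N\sqrt{T\Big(\mathcal C+\frac{S\log^2(2N)+N\log A+r}{M}\Big)}+\frac{\ell N^2(D+r)\log T}{M}.$$

*(ii) Even if the objectives are chosen adaptively, with probability at least $1-\delta$,*

$$R_T\lesssim\ell N\sqrt{T\Big(\mathcal C+\frac{D+r}{M}\Big)}.$$

*Both bounds hold for $\mathbb E R_T$ with $r=1$.*

*Proof.* Propositions 4.6 and 4.7 bound $\|(R_T)_+\|_{L^r}$ by the stated quantities, for every $r\ge1$. Taking $r=1$ gives the claim in expectation. For the rest, Markov's inequality gives $\mathbb P(X>e\|X\|_{L^r})\le e^{-r}$. ∎

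#### 4.3.1 Bounding $R_T^{MDP}$

**Proposition 4.6.** *For every $r\ge1$,*

$$\|(R_T^{MDP})_+\|_{L^r}\lesssim\ell N\sqrt{\frac{T\,(S\log^2(2N)+N\log A+r)}M}+\frac{\ell N^2(D+r)\log T}M.$$

*For adaptively chosen objectives, $\|(R_T^{MDP})_+\|_{L^r}\lesssim\ell N\sqrt{T(D+r)/M}$.*

*Proof.* By the Lipschitz property,

$$R_T^{MDP}\le\ell\sum_{t=3}^T\Big(\|\mu^{\pi^t,p}-\mu^t\|+\eta(\pi^*,\hat p^t)\Big). \tag{4}$$

Let $\bar\pi^t$ minimize $\|\mu^{\pi,p}-\mu^t\|$ over $\pi$. This policy is used only in the analysis. Put $\omega_t=\omega(\hat p^t)$ and $\eta_t=\eta(\bar\pi^t,\hat q^t)$. Then $\|\mu^{\bar\pi^t,p}-\mu^t\|\le\omega_t$, and the matching step gives

$$\|\mu^{\pi^t,\hat q^t}-\mu^t\|\le\|\mu^{\bar\pi^t,\hat q^t}-\mu^t\|\le\omega_t+\eta_t. \tag{5}$$

Hence $\|\mu^{\pi^t,\hat q^t}-\mu^{\bar\pi^t,\hat q^t}\|\le2(\omega_t+\eta_t)$. Applying (3) to $\pi^t$ and $\bar\pi^t$, we obtain

$$\|\mu^{\pi^t,p}-\mu^t\|\le5\omega_t+4\eta_t+\xi(\hat q^t).$$

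For a fixed sequence of objectives, $\pi^*$ is deterministic and $\bar\pi^t$ is a function of $\hat p^t$. The fixed-policy bound of Lemma 4.1 therefore applies to $\eta(\pi^*,\hat p^t)$, and also to $\eta_t$ conditionally on $\hat p^t$. Theorem 4.2 bounds $\omega_t$, and Lemma 4.3 bounds $\xi(\hat q^t)$. The first claim follows from Minkowski's inequality in (4), since

$$\sum_{t=3}^T m_t^{-1/2}\le4\sqrt{T/M},\qquad\sum_{t=3}^T m_t^{-1}\le\frac{4\log T}M.$$

For the second claim, (5) and $\omega\le\bar\eta$ give $\|\mu^{\pi^t,p}-\mu^t\|\le\bar\eta(\hat p^t)+2\bar\eta(\hat q^t)$. Also $\eta(\pi^*,\hat p^t)\le\bar\eta(\hat p^t)$. We conclude in the same way with the uniform bound of Lemma 4.1. ∎

#### 4.3.2 Bounding $R_T^{policy}$

**Proposition 4.7.** *For every realization, $R_T^{policy}\le10\,\ell N\sqrt{\mathcal CT}$.*

*Proof.* We use Theorem 2.11 of Shalev-Shwartz (2012). It states that follow-the-regularized-leader, run for $k$ rounds on $\ell$-Lipschitz convex losses with a regularizer $\Phi$ that is $\sigma$-strongly convex for the same norm, has regret at most $\max\Phi-\min\Phi+k\ell^2/\sigma$.

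By the Pinsker and Cauchy–Schwarz inequalities, $\Psi_{\hat p}$ is $1/N$-strongly convex for $\|\cdot\|$. Every $\mu\in\mathcal M^{\hat p}$ satisfies $\mu_n\le A^N\mu_n^{\pi^{\mathrm u},\hat p}$ and $\mu_n\le1$ entrywise. Hence $\mu_n/\nu_n\le2e^{\mathcal C}$ and $0\le\Psi_{\hat p}(\mu)\le2N\mathcal C$.

Apply the theorem with $\Phi=\Psi_{\hat p}/\tau$ and losses $\langle z^t,\cdot\rangle$. By convexity of $F^t$, epoch $i$ contributes at most

$$2N\mathcal C/\tau+2^i\tau N\ell^2=2\ell N\sqrt{2\mathcal C\,2^i}.$$

Summing over the epochs with $2^i<T$ gives the result. ∎

## 5 Lower bound

**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $N\ge2$, $S\ge3$, $A\ge2$ and $M,T\ge1$. For every learner, there are dynamics (2) and a fixed sequence of convex $\ell$-Lipschitz functions $f_n^t$ such that*

$$\mathbb E R_T\ge c\,\ell N\min\Bigg\{T,\ \sqrt{T\Big(\mathcal C+\frac{S+N\log A}{M}\Big)}\Bigg\}.$$

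*Without the term $S/M$, the bound holds with linear objectives.*

*Proof.* See Appendix C.

Suppose that $MT\ge N^4S\log^2(2A)\log^2T$. Then the additive term in Theorem 4.5(i), with $r=1$, is dominated by the leading term. Since also $R_T\le2\ell NT$, the two theorems determine the minimax expected regret up to a factor $O(\log N)$. If in addition $S\log^2(2N)\le N\log A+M\mathcal C$, they determine it up to a universal constant.

**Corollary 5.2.** *Let $N=A=2$, $M=1$, $T\ge3$ and $S=512T$. For every learner, there is an instance with $F^1=\dots=F^T$ on which $\mathbb E R_T\ge\ell T/8$.*

*Proof.* See Appendix C.3.

For these parameters, Theorem 5.4 of Moreno et al. (2024a), with $\delta=\alpha_t=1/T$, would give $\mathbb E R_T=O(\ell\sqrt T\log T)$. It therefore does not hold as stated. The gap is in the proof of their Proposition 5.5, which applies Hoeffding's inequality for a fixed test function to test functions that depend on the observed noises. The counterexample persists if the objectives must be differentiable (Appendix C.3).

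## 6 Online CURL with smooth objectives

We now assume that each $f=f_n^t$ is convex and differentiable, that $\|\nabla f\|_\infty\le\ell$, and that

$$f(\mu)\le f(\mu')+\langle\nabla f(\mu'),\mu-\mu'\rangle+\frac\beta2\|\mu-\mu'\|_1^2\qquad\text{for all }\mu,\mu'. \tag{6}$$

This covers linear objectives, with $\beta=0$, and quadratic tracking objectives. We use the closed-form MD-CURL step of Moreno et al. (2024a), but run it in the model given by the latest episode alone.

> **Algorithm 2: Fresh MD-CURL**
>
> Set $\pi^1=\pi^{\mathrm u}$ and $\tau=\ell^{-1}\sqrt{2\log A/(NT)}$. After playing $\pi^t$ in episode $t$:
>
> 1. Build $\hat p^t$ from episodes $1,\dots,t-1$ (with $\hat p^1$ arbitrary), and $q^t$ from episode $t$ only. Set $z^t=\nabla F^t(\mu^{\pi^t,\hat p^t})$.
> 2. For $n=N,\dots,1$, with $q^t_{N+1}\tilde V_{N+1}:=0$, compute
> $$\tilde Q_n=z_n^t+q^t_{n+1}\tilde V_{n+1},\qquad\tilde V_n(x)=-\frac1\tau\log\sum_a\pi_n^t(a|x)e^{-\tau\tilde Q_n(x,a)}.$$
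> 3. Set $\pi_n^{t+1}(a|x)=\pi_n^t(a|x)\,e^{-\tau(\tilde Q_n(x,a)-\tilde V_n(x))}$.

**Theorem 6.1.** *Under these assumptions, Fresh MD-CURL satisfies*

$$\mathbb E R_T\le\ell N^{3/2}\sqrt{2T\log A}+\beta N\Big(2+\frac{(D+1)(1+\log T)}M\Big).$$

*Proof.* See Appendix D.

For $M=1$ and $T\ge N\log A$, Theorem 5.1 shows that the first term is optimal up to a constant.

## 7 Conclusion and future works

We determined the leading term of the minimax regret of online CURL with observed noise, jointly in $N,S,A,M$ and $T$, up to a factor $\log N$. Three questions remain open. We do not know whether this factor is necessary. For small $T$, the additive term leaves a gap between our bounds. Finally, against adaptive adversaries we prove only Theorem 4.5(ii), which involves the product $NS$.

## Appendix A. Proofs of Subsection 4.1: concentration results

### A.1 Auxiliary results

**From tails to moments.** Suppose that $X\ge0$ and $\mathbb P(X>a+bu)\le e^{-u}$ for all $u>0$, where $a,b\ge0$. A standard exponential variable has $L^r$ norm at most $r$ for $r\ge1$. Hence

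$$\|X\|_{L^r}\le a+br,\qquad\|\sqrt X\|_{L^r}\le\sqrt{a+br}. \tag{7}$$

**Deterministic policies.** Given $\pi$, draw $\sigma_n(x)\sim\pi_n(\cdot|x)$ independently for all $(n,x)$. The state at step $n$ does not depend on the draws for step $n$. By induction on $n$,

$$\mu^{\pi,q}=\mathbb E_\sigma\,\mu^{\sigma,q}\qquad\text{for every kernel }q. \tag{8}$$

**Hoeffding's representation.** For a bounded function $\phi$ of a noise sequence, let

$$\hat\phi:=m^{-N}\sum_{j_1,\dots,j_N}\phi(\varepsilon_1^{j_1},\dots,\varepsilon_N^{j_N}).$$

Take indices modulo $m$. Then $\hat\phi$ is the average, over all shifts $(s_1,\dots,s_N)$, of $\frac1m\sum_j\phi(\varepsilon_1^{j+s_1},\dots,\varepsilon_N^{j+s_N})$. For each shift, this is a mean of $m$ independent copies of $\phi(\varepsilon)$. Jensen's inequality gives

$$\mathbb E e^{\lambda m\hat\phi}\le\big(\mathbb E e^{\lambda\phi}\big)^m\qquad\text{for all }\lambda\in\mathbb R. \tag{9}$$

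Let $\mu^{\pi,\varepsilon}$ denote the distributions of $\pi$ when the noise is frozen at $\varepsilon$. The map $q\mapsto\mu^{\pi,q}$ is affine in each $q_n$ separately. So $\phi(\varepsilon)=\langle v,\mu^{\pi,\varepsilon}\rangle$ satisfies

$$\mathbb E\phi=\langle v,\mu^{\pi,p}\rangle,\qquad\hat\phi=\langle v,\mu^{\pi,\hat p}\rangle. \tag{10}$$

### A.2 Proof of Lemma 4.1

The same policy is used in both models, so

$$\|\mu_n^{\pi,\hat p}-\mu_n^{\pi,p}\|_1=2\max_{\mathcal Y\subseteq\mathcal X}\big(\rho_n^{\pi,\hat p}(\mathcal Y)-\rho_n^{\pi,p}(\mathcal Y)\big).$$

By (9), (10) and Hoeffding's lemma, each difference on the right exceeds $s>0$ with probability at most $e^{-2ms^2}$. A union bound over $\mathcal Y$ gives $\|\mu_n^{\pi,\hat p}-\mu_n^{\pi,p}\|_1^2\le2(S+u)/m$ with probability at least $1-e^{-u}$.

By (8) and convexity, the supremum over $\pi$ is attained at a deterministic policy. There are $A^{NS}2^S\le e^D$ pairs formed by such a policy and a set $\mathcal Y$. The same bound therefore holds for the supremum, with $D$ in place of $S$. Applying (7), and summing over $n$ for the first two claims, completes the proof. ∎

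### A.3 Proof of Lemma 4.3

**Step 1: deterministic policies.** Let $\sigma,\sigma'$ be deterministic and $v\in\{0,1\}^{[N]\times\mathcal X\times\mathcal A}$. Put $\phi(\varepsilon)=\langle v,\mu^{\sigma,\varepsilon}-\mu^{\sigma',\varepsilon}\rangle$. Let $\kappa(\sigma,\sigma')$ be the probability that $\sigma_n(x_n)\ne\sigma'_n(x_n)$ for some $n\in[N]$, along the trajectory of $\sigma$ in the true MDP.

Outside this event, the two trajectories driven by the same initial pair and the same noise coincide. Hence $|\phi|\le N$ and $\mathbb E\phi^2\le N^2\kappa(\sigma,\sigma')$.

Take $\lambda=1/(4N^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E e^{-\lambda\phi}\le\exp\big(-\lambda\mathbb E\phi+\lambda^2N^2\kappa(\sigma,\sigma')\big).$$

Given $\sigma,\sigma'$, the function $\phi$ depends on at most $2NS$ entries of $v$. So there are at most $A^{2NS}4^{NS}=e^{2D}$ cases. By (9) and a union bound, with probability at least $1-e^{-u}$, all $\sigma,\sigma',v$ satisfy

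$$\langle v,\mu^{\sigma,p}-\mu^{\sigma',p}\rangle\le\langle v,\mu^{\sigma,\hat p}-\mu^{\sigma',\hat p}\rangle+\frac{\kappa(\sigma,\sigma')}4+\frac{4N^2(2D+u)}m. \tag{11}$$

**Step 2: arbitrary policies.** Given $\pi,\pi'$, let $d=\|\mu^{\pi,p}-\mu^{\pi',p}\|$ and $\hat d=\|\mu^{\pi,\hat p}-\mu^{\pi',\hat p}\|$. Draw $(\sigma_n(x),\sigma_n'(x))$ from a maximal coupling of $\pi_n(\cdot|x)$ and $\pi_n'(\cdot|x)$, independently over $(n,x)$. Then

$$
\begin{aligned}
\mathbb E_{\sigma,\sigma'}\kappa(\sigma,\sigma')&\le\frac12\sum_{n,x}\rho_n^{\pi,p}(x)\,\|\pi_n(\cdot|x)-\pi_n'(\cdot|x)\|_1\\
&\le\frac12\sum_n\Big(\|\mu_n^{\pi,p}-\mu_n^{\pi',p}\|_1+\|\rho_n^{\pi,p}-\rho_n^{\pi',p}\|_1\Big)\le d.
\end{aligned}
$$

Let $v$ be the indicator of the entries where $\mu^{\pi,p}>\mu^{\pi',p}$. Averaging (11) over $(\sigma,\sigma')$ and using (8) gives

$$\frac d2\le\frac{\hat d}2+\frac d4+\frac{4N^2(2D+u)}m.$$

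Thus $\xi(\hat p)\le16N^2(2D+u)/m$ on the event of Step 1, and (7) concludes. ∎

## Appendix B. Proof of Theorem 4.2

For a sequence $W=(W_n)_{n\in[N]}$ of functions on $\mathcal X$, define its drift

$$b_n^W(x,a):=W_n(x)-p_{n+1}W_{n+1}(x,a),\qquad0\le n\le N,$$

with the conventions $W_0=0$ and $p_{N+1}W_{N+1}=0$. The drift is linear in $W$. We write $[b,\mu]:=\sum_{n=0}^N\langle b_n,\mu_n\rangle$, which includes step $0$.

### B.1 Auxiliary result: one test function against all policies

**Lemma B.1.** *Let $W$ be deterministic with $|W_n(x)|\le B$, and let $\gamma\in(0,1/2]$ and $u>0$. With probability at least $1-e^{-u}$, every $\hat\mu\in\mathcal M^{\hat p}$ satisfies*

$$[b^W,\hat\mu]\le2\gamma\,\big[|b^W|,\hat\mu\big]+\frac{B(N\log A+u)}{\gamma m}.$$

*Proof.* Put $\lambda=\gamma/B$ and

$$w_n(x,a,x'):=\frac{1+\lambda W_n(x')}{1+\lambda p_nW_n(x,a)},\qquad Y_n(x,a):=\sum_{j=1}^m\log w_n\big(x,a,g_n(x,a,\varepsilon_n^j)\big).$$

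Then $\mathbb E e^{Y_n(x,a)}=1$. Define $Q_N=0$ and

$$Q_{n-1}(x,a)=Y_n(x,a)+\sum_{x'}\hat p_n(x'|x,a)\max_{a'}Q_n(x',a').$$

By Jensen's inequality,

$$e^{Q_{n-1}(x,a)}\le e^{Y_n(x,a)}\sum_{x'}\hat p_n(x'|x,a)\sum_{a'}e^{Q_n(x',a')}.$$

The function $Q_n$ depends only on the noises of steps after $n$, so it is independent of $(Y_n,\hat p_n)$. Backward induction gives $\mathbb E e^{Q_n(x,a)}\le A^{N-n}$, and hence $\mathbb E e^{\langle\mu_0,Q_0\rangle}\le A^N$.

Let $\hat{\mathbb E}^\pi$ denote expectation over a trajectory of $\pi$ in the MDP with kernel $\hat p$. By dynamic programming and Markov's inequality, with probability at least $1-e^{-u}$,

$$m\max_\pi\hat{\mathbb E}^\pi\sum_{n=1}^N\log w_n(x_{n-1},a_{n-1},x_n)=\langle\mu_0,Q_0\rangle\le N\log A+u. \tag{12}$$

Along any trajectory, the sum in (12) equals

$$\sum_{n=0}^N\Big(\log\big(1+\lambda W_n(x_n)\big)-\log\big(1+\lambda p_{n+1}W_{n+1}(x_n,a_n)\big)\Big).$$

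For $|y|\le\gamma$, we have $|(1+y)^{-1}-1|\le2\gamma$. By the mean value theorem, the $n$-th term is at least $\lambda\big(b_n^W-2\gamma|b_n^W|\big)(x_n,a_n)$. Substituting in (12) and dividing by $\lambda m$ proves the lemma. ∎

### B.2 Auxiliary result: nets of optimal value functions

For a reward $v\in[0,1]^{[N]\times\mathcal X\times\mathcal A}$, let $V$ be its optimal value function in the true MDP:

$$V_n(x)=\max_a\{v_n(x,a)+p_{n+1}V_{n+1}(x,a)\}.$$

Let $K=\lfloor\log_2N\rfloor+1$. Set $H_k=SN2^{-k}$ for $k\ge0$, and $H_k=SN(1-k)$ for $k<0$. The sequence $(H_k)$ is decreasing.

**Lemma B.2.** *To each $v$ and each integer $k\le K$, one can associate a sequence $V^k=(V_n^k)_{n\in[N]}$ such that:*

*(a) $0\le V^k\le V\le N$, $\;V-V^k\le2^{k+1}$, and $V^K=0$;*

*(b) $b_n^{V^k}\ge0$ for all $n\in[N]$;*

*(c) $V^k$ takes at most $e^{H_k}$ values as $v$ varies.*

*Proof.* Let $\mathcal T_nU(x)=\max_ap_{n+1}U(x,a)$ for $n<N$, and $\mathcal T_N=0$. These operators are monotone and nonexpansive for the supremum norm, and $0\le V_n-\mathcal T_nV_{n+1}\le1$.

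Put $L=2^k$. Call $n\in[N]$ a *grid step* if $N+1-n$ is an integer multiple of $L$. When $k\le0$, every step is a grid step. Starting from $V^k_{N+1}=V_{N+1}=0$, define

$$V_n^k=\mathcal T_nV_{n+1}^k+y_n,\qquad y_n=\begin{cases}L\big\lfloor(V_n-\mathcal T_nV^k_{n+1})/L\big\rfloor&\text{at grid steps,}\\0&\text{otherwise.}\end{cases}$$

Let $E_n=\max_x(V_n-V_n^k)(x)$. If $V^k_{n+1}\le V_{n+1}$, then

$$0\le V_n-\mathcal T_nV^k_{n+1}\le1+E_{n+1}. \tag{13}$$

By backward induction, $y_n\ge0$ and $0\le V_n^k\le V_n$. Since $b_n^{V^k}(x,a)\ge y_n(x)$, this proves (b).

At grid steps and at $n=N+1$, we have $E_n<L$. At other steps, $E_n\le1+E_{n+1}$. If $L\ge1$, at most $L-1$ consecutive steps are off the grid, so $E_n<2L-1$ for all $n$. If $L<1$, then $E_n<L$ for all $n$. Finally, there is no grid step when $k=K$, because $2^K>N$. This proves (a).

For (c), note that $V^k$ is determined by $(y_n)$. If $L\ge1$, the right side of (13) is below $2L$. So $y_n(x)\in\{0,L\}$ at each of the $\lfloor N/L\rfloor$ grid steps, which leaves at most $2^{SN/L}$ choices. If $L<1$, the right side is below $1+L$. So $y_n(x)/L\in\{0,\dots,1/L\}$, which leaves at most $(2/L)^{SN}=2^{SN(1-k)}$ choices. ∎

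### B.3 Chaining

**Step 1: duality.** For two sequences of probability vectors, $\|\hat\mu-\mu\|=2\max_v\langle v,\hat\mu-\mu\rangle$, where $v$ ranges over rewards with entries in $[0,1]$. Moreover, $b_n^V\ge v_n$ for $n\ge1$, and $\langle b_0^V,\mu_0\rangle=-\max_{\mu\in\mathcal M^p}\langle v,\mu\rangle$. The minimax theorem gives

$$\min_{\mu\in\mathcal M^p}\|\hat\mu-\mu\|=2\max_v\Big(\langle v,\hat\mu\rangle-\max_{\mu\in\mathcal M^p}\langle v,\mu\rangle\Big)\le2\max_v\,[b^V,\hat\mu]. \tag{14}$$

**Step 2: choice of parameters.** Fix $u>0$. For $k<K$, set

$$u_k=2H_k+u+K-k,\qquad\gamma_k=\sqrt{\frac{2^{k+2}(N\log A+u_k)}{Nm}},\qquad\bar\gamma=\sum_{k<K}\gamma_k.$$

Since $2^K\le2N$,

$$\gamma_k\le\sqrt{\frac{2^{k+3}H_k}{Nm}}+\sqrt{\frac{2^{k-K+3}(N\log A+u+K-k)}m}.$$

The first term equals $\sqrt{8S/m}$ for each of the $K$ indices $k\ge0$. For $k<0$, it equals $\sqrt{8S\,2^k(1-k)/m}$, which is summable. The second terms sum to at most a constant times $\sqrt{(N\log A+u)/m}$. Hence

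$$\bar\gamma\lesssim\sqrt{\frac{S\log^2(2N)+N\log A+u}{m}}.$$

By (7), it suffices to show that $\omega(\hat p)\le36N\bar\gamma$ with probability at least $1-e^{-u}$. Since $\omega\le2N$ always, we may assume $\bar\gamma\le1/8$.

**Step 3: union bound.** By Lemma B.2, the increment $W^k=V^k-V^{k+1}$ is bounded by $2^{k+2}$ in absolute value, and takes at most $e^{2H_k}$ values as $v$ varies. These values do not depend on the data. Apply Lemma B.1 to each of them with parameters $\gamma_k$ and $u_k$. The total failure probability is at most $\sum_{k<K}e^{-u-(K-k)}\le e^{-u}$. On the complementary event, for all $k<K$, all $v$ and all $\hat\mu\in\mathcal M^{\hat p}$,

$$[b^{W^k},\hat\mu]\le2\gamma_k\big[|b^{W^k}|,\hat\mu\big]+N\gamma_k. \tag{15}$$

**Step 4: self-bounding.** Fix $v$ and $\hat\mu$. Let $Z_k=[b^{V^k},\hat\mu]$ and $Z=\sup_{k\le K}Z_k$. By Lemma B.2(a), $Z$ is finite and $Z\ge Z_K=0$.

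The drift of $V^k$ is nonnegative at steps $n\ge1$, and lies in $[-N,0]$ at step $0$. Therefore $[|b^{V^k}|,\hat\mu]\le Z+2N$, and so $[|b^{W^k}|,\hat\mu]\le2Z+4N$. Inequality (15) becomes

$$Z_k-Z_{k+1}\le\gamma_k(4Z+9N).$$

Summing from $k$ to $K-1$ and taking the supremum gives $Z\le\bar\gamma(4Z+9N)\le Z/2+9N\bar\gamma$. Thus $Z\le18N\bar\gamma$.

As $k\to-\infty$, we have $V^k\to V$, so $[b^V,\hat\mu]\le18N\bar\gamma$. By (14), $\omega(\hat p)\le36N\bar\gamma$. ∎

## Appendix C. Proof of Theorem 5.1

It suffices to prove the bound separately for each of the terms $\mathcal C$, $N\log A/M$ and $S/M$. In each case, we draw the instance at random before the first episode and bound the average regret from below. Some fixed instance then has at least this regret. Trajectories are functions of the noises, the policies and independent randomness, so they give the learner no further information. Transitions that are not specified leave the state unchanged. We set $H=\lfloor N/2\rfloor\ge N/3$.

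**Lemma C.1.** *Let $K\ge2$, $m\ge1$, $\kappa\in(0,1]$ and $\gamma^2=\min\{1,\log K/(16\kappa m)\}$, with $\gamma>0$. Draw $\theta$ uniformly in $[K]$. Given $\theta$, draw $m$ independent observations as follows. Each is blank with probability $1-\kappa$. Otherwise it is a vector $\zeta\in\{0,1\}^K$ with independent coordinates, of mean $(1+\gamma)/2$ at $\theta$ and $1/2$ elsewhere. Then any probability vector $\alpha$ computed from the observations and independent randomness satisfies $\mathbb E\,\alpha(\theta)\le3/4$.*

*Proof.* Let $\mathbb E_0$ refer to the law with $\gamma=0$, and let $\Lambda_k$ be the likelihood ratio for $\theta=k$. Then

$$\mathbb E_0(\Lambda_k-1)^2=(1+\kappa\gamma^2)^m-1\le K^{1/16}-1\le K/16.$$

By the Cauchy–Schwarz inequality and $\sum_k\alpha(k)^2\le1$,

$$\mathbb E\,\alpha(\theta)=\frac1K+\frac1K\,\mathbb E_0\sum_k(\Lambda_k-1)\alpha(k)\le\frac1K+\frac14\le\frac34.\qquad∎$$

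### C.1 The term $\mathcal C$

This part is known (see Section 2), and we include it for completeness. Let $\zeta^1,\dots,\zeta^T$ be the observations of Lemma C.1 with $\kappa=1$ and $m=T$.

First take $K=A$ and $f_n^t(\mu)=-\ell\sum_{x,a}\zeta^t(a)\mu(x,a)$. Against the policy that always plays $\theta$, the lemma gives an expected regret of at least $\ell NT\gamma/8$.

Next take $K=\min\{S,A^H\}$, and number states, actions and coordinates from $0$. Let $x_1=0$ and $x_{n+1}=(Ax_n+a_n)\bmod K$ for $n\le H$. Every state in $\{0,\dots,K-1\}$ is reachable at step $H+1$. Let $f_n^t(\mu)=-\ell\sum_{x<K}\zeta^t(x)\rho(x)$ for $n>H$, where $\rho$ is the state marginal of $\mu$, and let $f_n^t=0$ otherwise. Against a policy that reaches $\theta$, the lemma gives an expected regret of at least $\ell NT\gamma/16$.

One of these two choices has $\log K\ge\mathcal C/3$. Hence $\mathbb E R_T\gtrsim\ell N\min\{T,\sqrt{\mathcal CT}\}$.

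### C.2 The term $N\log A/M$

We use three states, *wait*, *good* and *bad*, with $x_1=$ *wait*. For $n\in[H]$, the noise $\varepsilon_{n+1}$ is an observation as in Lemma C.1, with $K=A$, $\kappa=1/H$ and $m=MT$. Its hidden index $\theta_n$ is drawn independently for each $n$.

Suppose that action $a$ is played in *wait* at step $n\le H$. A blank noise keeps the agent in *wait*. Otherwise the agent moves to *good* if $\zeta(a)=1$, and to *bad* if $\zeta(a)=0$. Let $f_n^t(\mu)=-\ell\rho(\textit{good})$ for $n>H$, and $f_n^t=0$ otherwise. Then

$$F^t(\mu^{\pi,p})=-\ell(N-H)\sum_{n=1}^H\Big(1-\frac1H\Big)^{n-1}\frac{1+\gamma\,\pi_n(\theta_n|\textit{wait})}{2H}.$$

We have $(1-1/H)^{n-1}\ge1/e$ for $n\le H$, and Lemma C.1 gives $\mathbb E\,\pi_n^t(\theta_n|\textit{wait})\le3/4$. Against the policy that plays $\theta_n$ at step $n$,

$$\mathbb E R_T\ge\frac{\ell NT\gamma}{16e}\gtrsim\ell N\min\Big\{T,\sqrt{TN\log A/M}\Big\}.$$

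### C.3 The term $S/M$, and proof of Corollary 5.2

If $S<1200$, this term is covered by Appendix C.2. Otherwise, let

$$d=\lfloor S/4\rfloor\ge300,\qquad m=MT,\qquad\gamma=\min\big\{1,\sqrt{d/(128m)}\big\},\qquad J=\lceil e^{d/64}\rceil.$$

**The instance.** Draw two independent lists $\mathcal W_1,\mathcal W_2$, each of $J$ independent uniform vectors in $\{\pm1\}^d$. Draw $\theta$ uniformly in $\{1,2\}$, and let $\sigma$ be a uniformly chosen entry of $\mathcal W_\theta$.

The states are triples $(i,j,s)\in\{1,2\}\times[d]\times\{\pm1\}$, and $x_1$ is a fixed state. The action $a_1$ selects branch $i=1$ if it is the first action, and branch $i=2$ otherwise. Then $x_2=(i,\varepsilon_2)$, where $\varepsilon_2=(j,s)$ has law

$$h_\sigma(j,s)=\frac{1+\gamma s\sigma_j}{2d}.$$

In particular, the noise can be read from the trajectory. In every episode, $f_1^t=0$, and for $n\ge2$,

$$f_n^t(\mu)=\ell\sum_{i=1}^2\ \max_{w\in\mathcal W_i}\sum_{j,s}s\,w_j\,\rho(i,j,s).$$

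This function is convex and $\ell$-Lipschitz.

Let $\Xi_i=\max_{w\in\mathcal W_i}\langle w,\sigma\rangle/d$, so that $\Xi_\theta=1$. A policy that selects branch $i$ with probability $\alpha_i$ has loss $\ell(N-1)\gamma(\alpha_1\Xi_1+\alpha_2\Xi_2)$. Its regret in one episode against branch $3-\theta$ is

$$\ell(N-1)\gamma\,\alpha_\theta(1-\Xi_{3-\theta})\ge\ell(N-1)\gamma\big(\alpha_\theta-(\Xi_{3-\theta})_+\big). \tag{16}$$

**The other list is far from $\sigma$.** The list $\mathcal W_{3-\theta}$ is independent of $\sigma$. By the sub-Gaussian maximal inequality and $J+1\le3e^{d/64}$,

$$\mathbb E(\Xi_{3-\theta})_+\le\sqrt{2\log(J+1)/d}\le1/4.$$

**The learner cannot identify $\theta$.** We may reveal both lists and all $m$ noises in advance. Let $\mathbb E_0$ refer to uniform noises independent of the lists. Let $\Lambda_w$ be the likelihood ratio of $h_w^{\otimes m}$ with respect to uniform noises, and put $\bar\Lambda_i=J^{-1}\sum_{w\in\mathcal W_i}\Lambda_w$.

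For each $w$, we have $\mathbb E_0\Lambda_w^2=(1+\gamma^2)^m\le e^{d/128}$. Given the noises, $\bar\Lambda_1$ and $\bar\Lambda_2$ are independent means of $J$ independent variables with a common law. Hence

$$\mathbb E_0(\bar\Lambda_1-\bar\Lambda_2)^2\le2e^{d/128}/J\le2e^{-d/128}\le1/4.$$

In every episode, therefore,

$$\mathbb E\,\alpha_\theta=\tfrac12\mathbb E_0[\alpha_1\bar\Lambda_1+\alpha_2\bar\Lambda_2]\ge\tfrac12\mathbb E_0\min\{\bar\Lambda_1,\bar\Lambda_2\}=\tfrac12-\tfrac14\mathbb E_0|\bar\Lambda_1-\bar\Lambda_2|\ge\tfrac38.$$

**Conclusion.** Summing (16) over the episodes gives

$$\mathbb E R_T\ge\frac{\ell(N-1)\gamma T}8\gtrsim\ell N\min\big\{T,\sqrt{ST/M}\big\},$$

which completes the proof of Theorem 5.1.

For the parameters of Corollary 5.2, we have $d=128T\ge300$ and $\gamma=1$, so $\mathbb E R_T\ge\ell T/8$. ∎

Each maximum in $f_n^t$ may be replaced by a log-sum-exp with small temperature. The objective is then differentiable, remains convex and $\ell$-Lipschitz, and changes by an arbitrarily small amount. The same proof applies, with an arbitrarily small loss in the constant.

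## Appendix D. Proof of Theorem 6.1

Let $\mathbb E_t$ denote expectation conditional on the episodes before $t$. Under $\mathbb E_t$, both $\pi^t$ and $z^t$ are fixed. Write $\mu^*=\mu^{\pi^*,p}$ and

$$\Gamma_t=\sum_{n=1}^N\sum_{x,a}\mu_n^*(x,a)\log\frac{\pi_n^*(a|x)}{\pi_n^t(a|x)}.$$

Then $\Gamma_t\ge0$ and $\Gamma_1\le N\log A$.

**Step 1: the linearized regret.** Put $\tilde V_0=\langle\mu_0,q_1^t\tilde V_1\rangle$. The update gives

$$\Gamma_{t+1}-\Gamma_t=\tau\sum_{n=1}^N\langle\mu_n^*,\tilde Q_n-\tilde V_n\rangle.$$

The function $\tilde V_n$ depends on $q^t$ only through $q^t_{n+1},\dots,q^t_N$. So $\mathbb E_t[q_n^t\tilde V_n]=p_n\mathbb E_t\tilde V_n$. By the flow equations for $\mu^*$, the sum telescopes in expectation:

$$\mathbb E_t\Gamma_{t+1}-\Gamma_t=\tau\big(\langle z^t,\mu^*\rangle-\mathbb E_t\tilde V_0\big). \tag{17}$$

Let $\mathbb E^{\pi^t,q^t}$ denote expectation over a trajectory of $\pi^t$ under $q^t$. Applying Jensen's inequality at each step, and then Hoeffding's lemma, gives

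$$e^{-\tau\tilde V_0}\le\mathbb E^{\pi^t,q^t}e^{-\tau\sum_nz_n^t(x_n,a_n)}\le\exp\Big(-\tau\langle z^t,\mu^{\pi^t,q^t}\rangle+\frac{\tau^2\ell^2N^2}2\Big).$$

By (10), $\mathbb E_t\,\mu^{\pi^t,q^t}=\mu^{\pi^t,p}$. Hence $\mathbb E_t\tilde V_0\ge\langle z^t,\mu^{\pi^t,p}\rangle-\tau\ell^2N^2/2$. Substituting in (17) and summing over $t$,

$$\mathbb E\sum_{t=1}^T\langle z^t,\mu^{\pi^t,p}-\mu^*\rangle\le\frac{N\log A}\tau+\frac{\tau\ell^2N^2T}2=\ell N^{3/2}\sqrt{2T\log A}.$$

**Step 2: the error in the gradient.** Use (6) and convexity, both at the point $\mu^{\pi^t,\hat p^t}$. This gives

$$F^t(\mu^{\pi^t,p})-F^t(\mu^*)\le\langle z^t,\mu^{\pi^t,p}-\mu^*\rangle+\frac\beta2\sum_{n=1}^N\|\mu_n^{\pi^t,p}-\mu_n^{\pi^t,\hat p^t}\|_1^2.$$

The last term is at most $2\beta N$ for $t=1$. For $t\ge2$, the last claim of Lemma 4.1 bounds its expectation by $\beta N(D+1)/(M(t-1))$. Summing over $t$ and using Step 1 proves the theorem. ∎
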